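# Appending Zeros to Restore the Robinson Constraint Qualification in the Nonnegative Inverse Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorems of Kum, Li, Wang, Yao and Zhu for the nonnegative inverse eigenvalue problem (NIEP) assume that the Robinson constraint qualification holds at a solution. We ask how many zeros must be appended to a realizable spectrum of length $n$ before such a solution exists. Finitely many suffice if and only if the trace is positive and the Perron root is strictly dominant. The number needed is then $z$ or $z+1$, where $z$ is the number needed for a realization by an entrywise positive matrix. For irreducible matrices of order $n\ge2$ with positive trace, we prove that $z\le n-2$, and that this bound is attained for every $n$. Over all realizable spectra satisfying the two conditions, the largest value of $z$ is quadratic: for $n\ge7$ it lies between $(n^2-8n+9)/4$ and $(n-1)(n-3)$. The lower bound holds even if only an irreducible realization is required, contrary to a conjecture of Johnson, Marijuán and Pisonero.

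**Keywords** Inverse eigenvalue problem · Robinson constraint qualification · Positive matrix · Nonzero spectrum · Linearized proximal algorithm

**Mathematics Subject Classification (2010)** Primary, 15A29, 15B48 · Secondary, 65F18, 90C31

## 1 Introduction

A list $\sigma=(\lambda_1,\dots,\lambda_n)\in\mathbb C^n$ is *realizable* if it is the spectrum of a matrix in $\mathbb R^{n\times n}_+$. The numerical form of the nonnegative inverse eigenvalue problem (NIEP) is to compute such a matrix. List the nonreal pairs $a_i\pm b_i\sqrt{-1}$, $i=1,\dots,s$, first, in any fixed order, and put

$$\Lambda:=\mathrm{blkdiag}(\lambda_1^{[2]},\dots,\lambda_s^{[2]},\lambda_{2s+1},\dots,\lambda_n),\qquad \lambda_i^{[2]}:=\begin{bmatrix}a_i&b_i\\-b_i&a_i\end{bmatrix}.$$

Let $\mathcal O(n)$ be the orthogonal group, and let $\mathcal V$ be the space of real matrices that are strictly block upper triangular for this partition. The methods of Zhao *et al.* [14] and Kum *et al.* [9] both look for a solution of the inclusion

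$$(U,V)\in\mathcal O(n)\times\mathcal V,\qquad F(U,V):=U(\Lambda+V)U^T\in\mathbb R_+^{n\times n}.\tag{1.1}$$

The convergence theorems for the Riemannian linearized proximal algorithm [9, Theorems 3 and 4] require a solution at which the Robinson constraint qualification holds:

$$0\in\mathrm{int}\{F(U,V)+\mathrm{im}\,\mathrm DF(U,V)+\mathbb R_-^{n\times n}\}.\tag{1.2}$$

We call $\sigma$ *qualified* if such a solution exists.

Zero eigenvalues play two roles in [9]. A zero eigenvalue makes (1.2) fail at the solution examined in [9, Example 2]. Yet the algorithm shows its largest advantage on spectra of sparse matrices, which consist mostly of zeros. This suggests the following question:

$$\text{How many zeros must be appended to a realizable spectrum to make it qualified?}\tag{1.3}$$

Write $\sigma^{(k)}$ for $\sigma$ followed by $k$ zeros. With $\min\emptyset:=\infty$, define

$$\begin{aligned}\kappa(\sigma)&:=\min\{k\ge0:\ \sigma^{(k)}\text{ is qualified}\},\\ z(\sigma)&:=\min\{k\ge0:\ \sigma^{(k)}\text{ is the spectrum of an entrywise positive matrix}\}.\end{aligned}$$

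We shall see that $z\le\kappa\le z+1$. By Perron's theorem, these numbers can be finite only if $\sigma$ has a positive sum and exactly one entry of maximal modulus. A realizable list with these two properties is called *admissible*.

It is known that $z(\sigma)$ is finite for admissible $\sigma$. Boyle and Handelman [3] give a primitive realization after appending zeros. By a result of Kim and Roush, proved in [4, Appendix B], a primitive matrix with positive trace is strong shift equivalent to a positive matrix, and so has the same nonzero spectrum. For the purposes of (1.3), these results have the following limitations:

- The construction in [4] splits states along a closed walk through all vertices and then doubles their number. Such a walk may need to have length of order $n^2$.
- For reducible matrices one must first find a primitive realization. The bound in Laffey's constructive version [11] of [3] depends on the spectral gap and on the power sums of $\sigma$, and not on $n$ alone.

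Concerning the second point, Johnson, Marijuán and Pisonero [8] recently conjectured that no zeros are needed: every realizable list with exactly one entry of maximal modulus should have an irreducible realization.

Our answer to (1.3) has three parts.

– If $\sigma$ is the spectrum of an irreducible nonnegative matrix of order $n\ge2$ with positive trace, then $z(\sigma)\le n-2$. Equality occurs for every $n$ (Theorem 1). Thus a positive matrix of order $2n-2$ has the same nonzero spectrum, and this order is optimal.

– Every admissible list of length $n\ge4$ satisfies $z(\sigma)\le(n-1)(n-3)$, however small its trace and spectral gap (Theorem 2).

– For every $n\ge7$, some admissible list of length $n$ has no irreducible realization until more than $(n^2-8n+9)/4$ zeros are appended (Theorem 3). So the quadratic order is correct, and the conjecture of [8] fails even when quadratically many zeros are allowed.

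Section 2 collects the preliminary lemmas, and Section 3 proves the three theorems. In Section 4 we transfer them to the inclusion (1.1). Examples, including sparse test spectra, are given in Section 5, and Section 6 records what remains open.

## 2 Notation and Preliminary Results

Inequalities and absolute values of matrices and vectors are entrywise, and $A>0$ means that every entry is positive. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the coordinate vectors and $\rho(A)$ for the spectral radius. The digraph of $A\ge0$ has an arc $i\to j$ when $A_{ij}>0$, and loops count as cycles. The $1\times1$ zero matrix is not regarded as irreducible.

We use Perron–Frobenius theory as presented in [1]. In particular, a nonnegative eigenvector of an irreducible nonnegative matrix is positive and belongs to the spectral radius.

**Lemma 1** *Let $B$ and $D$ be irreducible and nonnegative, and let $Y\ge0$ satisfy $BY=YD$. If $\rho(B)\ne\rho(D)$, or if $Y$ has a zero row, then $Y=0$.*

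*Proof* Let $x>0$ be a Perron vector of $D$. If $Y\ne0$, then $Yx$ is a nonnegative eigenvector of $B$ with eigenvalue $\rho(D)$. Hence $Yx>0$ and $\rho(B)=\rho(D)$. ∎

**Definition 1** A *multiplier* for a square matrix $A\ge0$ is a matrix $Y\ge0$ with $AY=YA$ and $\mathrm{tr}(AY)=0$.

The next criterion goes back to Laffey's work on extreme nonnegative matrices [10].

**Lemma 2** *If $0$ is the only multiplier for $A\ge0$, then $A$ is similar to a positive matrix.*

*Proof* Suppose that the affine space $\{A+XA-AX:\ X\text{ real}\}$ contains no positive matrix. By separation, there is a nonzero $Y\ge0$ with

$$\mathrm{tr}(YA)+\mathrm{tr}\big(X(AY-YA)\big)\le0\quad\text{for all }X.$$

This $Y$ is a multiplier, a contradiction. Hence $P:=A+XA-AX>0$ for some $X$. For small $t>0$,

$$(I+tX)A(I+tX)^{-1}=(1-t)A+tP+O(t^2)>0.\qquad∎$$

The last two lemmas of this section are standard, and we include their short proofs.

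**Lemma 3** *Let $P>0$ and $D\ge0$ be square matrices with $\rho(D)<\rho(P)$. Then $P\oplus D$ has the same spectrum as a positive matrix.*

*Proof* Take $C>0$, and let $\begin{bmatrix}Y&Q\\R&T\end{bmatrix}$ be a multiplier for $\begin{bmatrix}P&0\\C&D\end{bmatrix}$. The trace condition gives $Y=0$ and $Q=0$. Commutation then gives $DR=RP+TC$. For a Perron vector $x>0$ of $P$, we obtain

$$(\rho(P)I-D)Rx=-TCx\le0.$$

Since $(\rho(P)I-D)^{-1}\ge0$, it follows that $Rx\le0$. Thus $R=0$, and then $T=0$. Now apply Lemma 2. ∎

**Lemma 4** *The characteristic polynomials of positive matrices of order $N$ form an open subset of the real monic polynomials of degree $N$.*

*Proof* Let $P>0$ have characteristic polynomial $\chi$. In the real Jordan form of $P$, join the blocks belonging to each eigenvalue by small superdiagonal entries $\varepsilon$, or by $\varepsilon I_2$ for a nonreal pair. This gives a positive nonderogatory matrix with characteristic polynomial $\chi$. It has the form $SC_\chi S^{-1}$, where $S$ is real and $C_\chi$ is the companion matrix. Then $SC_{\tilde\chi}S^{-1}>0$ for all $\tilde\chi$ near $\chi$. ∎

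## 3 Positive Realizations after Appending Zeros

Both upper bounds come from one construction. We attach a directed path of $k$ new vertices that feeds into a loop. This appends $k$ zeros to the spectrum, and a long enough path excludes every nonzero multiplier. The case of one block and $k=0$ in the following proposition is due to Borobia and Moro [2].

**Proposition 1** *Let $A$ be a direct sum of one or more irreducible nonnegative matrices with distinct spectral radii, and let $\sigma$ be its spectrum. Select one index in each block, and let $c$ be the sum of the corresponding coordinate vectors. Suppose that $A_{ll}>0$ for some selected index $l$, and that $A^{k+1}c>0$ for an integer $k\ge0$. Then $z(\sigma)\le k$.*

*Proof* Let $S$ be the lower shift of order $k$, so that $Se_j=e_{j+1}$ for $j<k$ and $S^k=0$. Consider

$$\tilde A:=\begin{bmatrix}A&0\\e_1c^T&S\end{bmatrix},\qquad\text{with a multiplier}\qquad\begin{bmatrix}Y&Q\\R&T\end{bmatrix}.$$

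For $k=0$ only the upper left blocks are present. The spectrum of $\tilde A$ is $\sigma^{(k)}$, so by Lemma 2 it suffices to show that the multiplier vanishes.

The upper right block of the commutation relation is $AQ=QS$. Hence $A^kQ=0$. Since $A^k$ has no zero column and $Q\ge0$, we get $Q=0$. The remaining blocks read

$$AY=YA,\qquad ST=TS,\qquad e_1c^TY+SR=RA+Te_1c^T.\tag{3.1}$$

By Lemma 1, $Y$ is block diagonal. By the trace condition, $YA$ has zero diagonal. As $c$ selects only one index in each block, these two facts give

$$c^TYAc=0.\tag{3.2}$$

Let $r_1,\dots,r_k$ be the rows of $R$, and put $r_0:=c^TY$ and $t_j:=T_{j1}$. The last equation of (3.1) says that

$$r_{j-1}=r_jA+t_jc^T\quad\text{for }j=1,\dots,k.\tag{3.3}$$

Iterating (3.3) and using (3.2), we find

$$0=r_0Ac=r_kA^{k+1}c+\sum_{j=1}^kt_j\,c^TA^jc.$$

All terms are nonnegative. Moreover $A^{k+1}c>0$ and $c^TA^jc\ge(A_{ll})^j>0$. Therefore $r_k=0$ and every $t_j=0$.

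Now (3.3) gives $R=0$ and $c^TY=0$. Each diagonal block of $Y$ thus has a zero row, and $Y=0$ by Lemma 1. Finally, $Te_j=S^{j-1}Te_1=0$ for every $j$. ∎

### 3.1 Irreducible Matrices

For sharpness we need a fact about Z-matrices, that is, real matrices with nonpositive off-diagonal entries. For $Z$ of order $N$, let $E_j(Z)$ be the sum of its principal minors of order $j$, with $E_0=1$ and $E_j=0$ for $j>N$. Then

$$\det(yI+Z)=\sum_{j=0}^NE_j(Z)y^{N-j},\qquad E_j(Z+tI)=\sum_{i=0}^j\binom{N-i}{j-i}t^{j-i}E_i(Z).\tag{3.4}$$

Let $Z(S)$ be obtained by deleting the rows and columns indexed by a set $S$. The following lemma is a consequence of the theory of Gårding polynomials of Fang and Ma [6, Theorem 1.1 and Section 16]. We give a direct proof.

**Lemma 5** *Let $Z$ be a Z-matrix and $r\ge1$. Suppose that $E_j(Z)\ge0$ for $j<r$ and $E_r(Z)>0$. Then $E_j(Z(S))>0$ whenever $j\ge0$ and $j+|S|\le r$. In particular, $E_{r-1}(Z)>0$.*

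*Proof* We use induction on the order $N$. There is nothing to prove if $r=1$, so let $N\ge r\ge2$. It suffices to show that

$$E_j(Z(i))>0\quad\text{for every index }i\text{ and every }j\le r-1.\tag{3.5}$$

Indeed, the induction hypothesis then covers every nonempty $S$. The identity $(N-j)E_j(Z)=\sum_iE_j(Z(i))$ covers the empty set.

Suppose that (3.5) fails for some $i$. Let $t\ge0$ be the largest number at which one of the polynomials $E_j(Z(i)+tI)$, $1\le j\le r-1$, vanishes. Put $W:=Z(i)+tI$. Then $E_1(W),\dots,E_{r-1}(W)$ are nonnegative, and one of them is zero. The induction hypothesis for $W$, used with $r-1$ and with $r$, therefore forces

$$E_{r-1}(W)=0\quad\text{and}\quad E_r(W)\le0.$$

By (3.4), the induction hypothesis also applies to $W+\varepsilon I$ with $r-1$. Letting $\varepsilon\downarrow0$ gives $E_j(W(S))\ge0$ whenever $j+|S|\le r-1$.

Now expand each principal minor of $Z+tI$ that contains $i$ according to the cycle of the permutation through $i$. This yields

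$$E_r(Z+tI)=E_r(W)+(Z_{ii}+t)E_{r-1}(W)-\sum_{\Gamma}w(\Gamma)\,E_{r-|\Gamma|}\big(W(\Gamma\setminus\{i\})\big).$$

Here $\Gamma$ runs over the directed cycles through $i$ with $2\le|\Gamma|\le r$, and $w(\Gamma)\ge0$ is the product of the numbers $-Z_{uv}$ along $\Gamma$. The right side is nonpositive. But $E_r(Z+tI)>0$ by (3.4), a contradiction. ∎

**Theorem 1** *Let $n\ge2$.*

(i) *If $\sigma$ is the spectrum of an irreducible nonnegative matrix of order $n$ with positive trace, then $z(\sigma)\le n-2$.*

(ii) *For every $\gamma>0$, the roots of $(x-1)^n-\gamma$ form such a spectrum, and for them $z(\sigma)=n-2$.*

*Proof* (i) Let $A$ be the matrix, and choose $l$ with $A_{ll}>0$. Every vertex has a path to $l$ of length at most $n-1$, and this path can be prolonged by the loop. Thus $A^{n-1}e_l>0$, and Proposition 1 applies with $k=n-2$.

(ii) A realization is $I+\gamma^{1/n}C$, where $C$ is the permutation matrix of an $n$-cycle. Suppose that $\sigma^{(k)}$ has a positive realization with $0\le k\le n-3$. By Lemma 4, for small $\varepsilon>0$ there is $P>0$ with characteristic polynomial

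$$x^k\big((x-1)^n-\gamma\big)+\varepsilon(x-1)^{n-2}.$$

The Z-matrix $Z:=I-P$ has order $n+k$, and

$$\det(yI+Z)=y^n(1+y)^k+\varepsilon y^{n-2}-\gamma(1+y)^k.$$

The last term has degree at most $n-3$. Hence

$$E_j(Z)=\binom kj\ \ (j\le k),\qquad E_{k+1}(Z)=0,\qquad E_{k+2}(Z)=\varepsilon>0.$$

This contradicts Lemma 5 with $r=k+2$. ∎

*Remark 1* For $k=0$, the lists excluded in (ii) are equality cases of the inequality $(\mathrm{tr}A)^2\le n\,\mathrm{tr}A^2$ of Loewy and London [12] and Johnson [7]. For $k=1$ they are equality cases of the third-order trace inequality of Cronin and Laffey [5]. Unlike [4], Theorem 1 concerns spectra only and makes no assertion about strong shift equivalence.

### 3.2 Arbitrary Admissible Spectra

In a reducible realization, all loops may lie outside the block that carries the Perron root. This is the only situation in which the bound of Theorem 1 can be exceeded.

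**Theorem 2** *Let $\sigma$ be admissible of length $n$. Then $z(\sigma)\le\max\{n-2,0\}$ if $n\le3$, and $z(\sigma)\le(n-1)(n-3)$ if $n\ge4$.*

*Proof* Take a realization in Frobenius normal form. Let $B$, of order $m$, be the diagonal block that carries the Perron root. By admissibility, $B$ is primitive and all other blocks have smaller spectral radius.

If $\mathrm{tr}B>0$, then the spectrum of $B$ has a positive realization after appending at most $\max\{m-2,0\}$ zeros, by Theorem 1. Lemma 3 adds the other blocks without further zeros. This gives the stated bounds.

Let $\mathrm{tr}B=0$. Then $m\ge3$, and another irreducible block $D$ has a loop at some vertex $l$. In particular, $n\ge m+1\ge4$. Since $B$ is primitive, it has a cycle of length $\ell\le m-1$. Choose a vertex $h$ on this cycle.

The matrix $B^\ell$ is irreducible and has a loop at $h$, so $B^{\ell(m-1)}e_h>0$. As $B$ has no zero row, $B^je_h>0$ for all $j\ge(m-1)^2$. Likewise, $D^je_l>0$ for all $j\ge n-m-1$. Proposition 1 therefore applies to $B\oplus D$, with selected indices $h,l$ and with $k+1=(n-2)^2$. Lemma 3 again adds the remaining blocks. ∎

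Next we show that a quadratic number of zeros can be necessary. In the example below, the primitive block has no closed walk of a certain length close to $n^2$. We prove that this prevents any coupling between that block and a small loop.

**Theorem 3** *Let $n\ge7$, $m:=n-1$ and $\varphi(x):=x^m-\frac12x-\frac12$. For $0<a<1$, the roots of $(x-a)\varphi(x)$ form an admissible list $\sigma_a$. For all sufficiently small $a>0$, the list $\sigma_a^{(k)}$ has no irreducible nonnegative realization whenever*

$$0\le k\le\frac{n^2-8n+9}{4}.\tag{3.6}$$

*In particular, $z(\sigma_a)>(n^2-8n+9)/4$ for these $a$.*

*Proof* The companion matrix $C_\varphi$ is nonnegative, and its digraph has exactly two cycles, of lengths $m$ and $m-1$. It is primitive, with trace $0$ and Perron root $1$. Hence $\sigma_a$ is admissible, being realized by $C_\varphi\oplus(a)$. Put

$$\psi(x):=\frac{\varphi(x)}{x-1}=x^{m-1}+\dots+x+\frac12,\qquad g:=m^2-3m+1.$$

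The integer $g=m(m-1)-m-(m-1)$ is not a nonnegative integer combination of $m$ and $m-1$. Therefore $\mathrm{tr}\,C_\varphi^{\,g}=0$.

Only finitely many $k$ satisfy (3.6), so we may fix one. Put $N:=n+k$. Suppose that, along a sequence $a\downarrow0$, there are irreducible matrices $A\ge0$ with characteristic polynomial $x^k(x-a)\varphi(x)$.

After a diagonal similarity, $A\mathbf 1=\mathbf 1$. Let $\pi>0$ satisfy $\pi^TA=\pi^T$ and $\pi^T\mathbf 1=1$. Since $\mathrm{tr}A=a$, we can pass to a subsequence such that

$$A\to\bar A,\qquad\pi\to\bar\pi,\qquad A_{ll}\ge a/N\ \text{ for a fixed index }l.\tag{3.7}$$

Below, $K$ denotes positive constants that are independent of $a$ and may change from line to line.

The spectral projector of $A$ for the simple eigenvalue $a$ is the rank-one matrix

$$\Pi=\frac{A^k\varphi(A)}{a^k\varphi(a)}.$$

Since $\varphi(a)\to-\frac12$, we have $|\Pi|\le Ka^{-k}(A^k+A^{k+1}+A^{k+m})$. Consequently,

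$$|\Pi|\mathbf 1\le Ka^{-k}\mathbf 1,\qquad\pi^T|\Pi|\le Ka^{-k}\pi^T.\tag{3.8}$$

For each integer $j$, define the real matrix

$$M_j:=\frac1{2\pi\sqrt{-1}}\oint x^j(xI-A)^{-1}\,\mathrm dx,$$

where a fixed contour surrounds the roots of $\varphi$ and excludes a disc around $0$. Each $M_j$ stays bounded as $a\downarrow0$. Moreover, $M_iM_j=M_{i+j}$, $AM_j=M_jA=M_{j+1}$, and

$$\mathrm{tr}\,M_g=0,\qquad M_j=A^j-a^j\Pi\ge-a^j|\Pi|\quad\text{for }j\ge k.\tag{3.9}$$

**Claim.** For all $j\ge0$,

$$|M_j|\le K\mathbf 1\pi^T.\tag{3.10}$$

Since $M_j=A^jM_0$, it suffices to prove that the bounded vector $\omega^T:=\mathbf 1^T|M_0|$ satisfies $\omega\le K\pi$. Let $H$ be the support of $\bar\pi$, and let $L$ be its complement. Clearly $\omega_H\le K\pi_H$, so we may assume that $L\neq\emptyset$.

From $\bar\pi^T\bar A=\bar\pi^T$ we get $\bar A_{HL}=0$. Hence $\bar A_{HH}$ is stochastic, and $\rho(\bar A_{LL})$ is a nonnegative root of $x^{k+1}\psi(x)$. Thus $\bar A_{LL}$ is nilpotent.

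Let $\beta$ be a fixed upper bound for the column sums of $|M_{-1}|$. The identity $M_0=M_{-1}M_0A$ gives $\omega^T\le\beta\omega^TA$. Its components in $L$ yield

$$\omega_L^T(I-\beta A_{LL})\le\beta\omega_H^TA_{HL}\le K\pi_H^TA_{HL}\le K\pi_L^T.$$

Because $\rho(A_{LL})\to0$, the matrix $(I-\beta A_{LL})^{-1}$ is nonnegative for small $a$. By the Cayley–Hamilton theorem, it is a polynomial in $A_{LL}$ of degree less than $|L|$ with bounded coefficients. Multiplying by it and using $\pi_L^TA_{LL}\le\pi_L^T$, we obtain $\omega_L\le K\pi_L$. This proves the claim.

We now compare $\pi_l$ with the number $\mu:=\pi^T|\Pi|\mathbf 1$ in both directions. First we show that

$$\pi_l\le Ka^{2k+1}\mu.\tag{3.11}$$

Let $0\le r\le m-1$, and put $i:=2k+m$ and $j:=g-r-i$. Condition (3.6) reads $4k\le m^2-6m+2$, which ensures that $j\ge i$. By (3.9),

$$0=\mathrm{tr}(M_iA^rM_j)=\sum_{u,v,w}(M_i)_{uv}(A^r)_{vw}(M_j)_{wu}.\tag{3.12}$$

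In a negative term, either the first or the last factor is negative. By (3.9) and (3.10), the absolute values of all negative terms add up to at most

$$Ka^i\,\mathrm{tr}\big(|\Pi|A^r\mathbf 1\pi^T\big)+Ka^j\,\mathrm{tr}\big(\mathbf 1\pi^TA^r|\Pi|\big)\le 2Ka^i\mu.$$

Since the total in (3.12) is zero, the same bound holds for the positive terms, and hence for the absolute value of every partial sum. The terms with $v=w=l$ add up to $(A^r)_{ll}(M_{g-r})_{ll}$, and $(A^r)_{ll}\ge(a/N)^r$. Therefore

$$|(M_{g-r})_{ll}|\le Ka^{i-r}\mu\le Ka^{2k+1}\mu\quad\text{for }r=0,\dots,m-1.$$

The matrix $\psi(A)$ annihilates the generalized eigenspaces belonging to the roots of $\psi$. Thus

$$M_g+\dots+M_{g-m+2}+\tfrac12M_{g-m+1}=\psi(A)M_{g-m+1}=\psi(1)\mathbf 1\pi^T.$$

Taking the $(l,l)$ entry proves (3.11).

For the other direction, (3.8) gives $\mu\le Ka^{-k}$, so $\pi_l\le Ka^{k+1}$ by (3.11). It follows from (3.7), (3.9) and (3.10) that

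$$a^k\Pi_{ll}=(A^k)_{ll}-(M_k)_{ll}\ge(a/N)^k-Ka^{k+1}.$$

Hence $\Pi_{ll}\ge\frac12N^{-k}$ for small $a$. As $\Pi$ has rank one, $\Pi_{uv}\Pi_{ll}=\Pi_{ul}\Pi_{lv}$ for all $u,v$. Using (3.8) again, we get

$$\mu=\frac{(\pi^T|\Pi|e_l)\,(e_l^T|\Pi|\mathbf 1)}{\Pi_{ll}}\le Ka^{-2k}\pi_l.$$

Together with (3.11), this gives $\pi_l\le Ka\,\pi_l$. Since $\pi_l>0$ and $a\downarrow0$, we have reached a contradiction. ∎

## 4 The NIEP

We return to the inclusion (1.1), and begin by relating the constraint qualification to positivity.

**Proposition 2** *A list is qualified if and only if $F(U,V)>0$ for some $(U,V)\in\mathcal O(n)\times\mathcal V$.*

*Proof* If $F(U,V)>0$, then (1.2) is immediate, as noted in [9, Section 5.2].

Conversely, let (1.2) hold at a solution $x=(U,V)$. The set in (1.2) contains $\varepsilon\mathbf 1\mathbf 1^T$ for some $\varepsilon>0$. Hence $P:=F(x)+\mathrm DF(x)d>0$ for some tangent vector $d$. Along a smooth curve $x(t)$ leaving $x$ with velocity $d$,

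$$F(x(t))=(1-t)F(x)+tP+O(t^2)>0$$

for small $t>0$. ∎

It does not follow that every positive realization gives a solution of (1.1). As Steidl and Winkler [13] pointed out, the $2\times2$ diagonal blocks of a real Schur form need not be normal. We show that one further zero removes this difficulty.

**Lemma 6** *Let $G$ be a real symmetric positive definite matrix of order $2s$. There is $w\in\mathbb R^{2s}$ such that $G+ww^T=R^TR$, where $R$ is block upper triangular and each of its $2\times2$ diagonal blocks is a positive multiple of $I_2$.*

*Proof* For a symmetric matrix $H$ of order two, $\lambda_{\max}(H)I_2-H$ is positive semidefinite of rank at most one. This settles the case $s=1$.

For $s>1$, write $G=\begin{bmatrix}G_1&C\\C^T&G_2\end{bmatrix}$ with $G_2$ of order two, and choose $w_1$ for $G_1$ by induction. For $w=(w_1,w_2)$, the Schur complement of $G_1+w_1w_1^T$ in $G+ww^T$ is

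$$H+\frac{uu^T}{1+w_1^TG_1^{-1}w_1},\qquad H:=G_2-C^TG_1^{-1}C,\quad u:=w_2-C^TG_1^{-1}w_1.$$

Choose $w_2$ so that this matrix equals $\lambda_{\max}(H)I_2$. Block Cholesky factorization gives $R$. ∎

**Proposition 3** *Let $\sigma$ be the spectrum of a positive matrix. Then $\sigma^{(1)}$ is qualified. If $\sigma$ is real, then $\sigma$ itself is qualified.*

*Proof* The second assertion follows from orthogonal triangularization and Proposition 2.

For the first, let $P>0$ realize $\sigma$. Choose a real basis matrix $X$ of the invariant subspace of the nonreal eigenvalues such that $PX=XT$, where $T$ is block upper triangular with diagonal blocks $\lambda_1^{[2]},\dots,\lambda_s^{[2]}$. Such an $X$ is obtained from a real Schur form by a block diagonal similarity. Take $w$ and $R$ from Lemma 6 with $G=X^TX$. If $s=0$, these matrices are empty.

The positive left Perron vector of $P$ is orthogonal to the columns of $X$. Hence the equation $X^Ty=w$ has a solution $y>0$. For small $\varepsilon>0$, put

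$$W:=\begin{bmatrix}I\\y^T\end{bmatrix},\qquad S:=\begin{bmatrix}P-\varepsilon\mathbf 1y^T&\ \varepsilon\mathbf 1\end{bmatrix}>0,\qquad\tilde P:=WS>0.$$

Since $SW=P$, the spectrum of $\tilde P$ is $\sigma^{(1)}$, and $\tilde PWX=WXT$. Also,

$$(WX)^T(WX)=X^TX+ww^T=R^TR.$$

Thus $U_1:=WXR^{-1}$ has orthonormal columns, and $\tilde PU_1=U_1(RTR^{-1})$. The diagonal blocks of $RTR^{-1}$ are those of $T$, because the diagonal blocks of $R$ are scalar.

The remaining eigenvalues are real. We can therefore complete $U_1$ to an orthogonal matrix $U$ with $U^T\tilde PU=\Lambda+V$ and $V\in\mathcal V$, where $\Lambda$ and $\mathcal V$ are formed from $\sigma^{(1)}$. Proposition 2 finishes the proof. ∎

We can now answer question (1.3).

**Theorem 4** *Let $\sigma$ be a realizable list of length $n$. Then $\kappa(\sigma)$ is finite if and only if $\sigma$ is admissible. In that case $\sigma^{(k)}$ is qualified for every $k\ge\kappa(\sigma)$, and*

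$$z(\sigma)\le\kappa(\sigma)\le z(\sigma)+1,$$

*with $\kappa(\sigma)=z(\sigma)$ if $\sigma$ is real. Furthermore:*

(i) *for $n\ge2$, the maximum of $\kappa$ over the spectra of irreducible nonnegative matrices of order $n$ with positive trace is $n-2$ or $n-1$;*

(ii) *for $n\ge7$, the maximum of $\kappa$ over all admissible lists of length $n$ exceeds $(n^2-8n+9)/4$ and is at most $(n-2)^2$.*

*Proof* Propositions 2 and 3 give the comparison of $\kappa$ with $z$. They also show that a qualified list stays qualified when a zero is appended. Admissibility is necessary by Perron's theorem and sufficient by Theorem 2. Assertion (i) follows from Theorem 1, and (ii) follows from Theorems 2 and 3. ∎

*Remark 2* The Newton-CG method of [14] assumes that the differential of $\Theta(W,U,V):=W\odot W-F(U,V)$ is onto, where $\odot$ is the entrywise product. At a zero of $\Theta$, this assumption gives a direction $d$ for which $\mathrm DF(U,V)d$ is positive at all zero entries of $F(U,V)$. Hence there is a positive solution nearby. Conversely, the differential is onto at every positive solution. So the assumptions of [9] and [14] can be met at a solution for exactly the same spectra, and Theorem 4 applies to both.

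A sufficiently sparse matrix supplies the required zeros by itself.

**Corollary 1** *Let $A^\star\ge0$ have order $N$, and suppose that at most $\sqrt N$ vertices of its digraph lie on cycles. Then its spectrum is qualified if and only if it is admissible.*

*Proof* Only sufficiency needs proof. Let $\nu\ge1$ be the number of vertices on cycles, and let $\sigma$ be the spectrum of the corresponding principal submatrix. Then $\sigma$ is admissible, and $A^\star$ has spectrum $\sigma^{(N-\nu)}$. Theorems 2 and 4 give $\kappa(\sigma)\le\nu^2-\nu\le N-\nu$. ∎

## 5 Illustrative Examples

*Example 1* Let $\sigma=(\frac12+\frac{\sqrt{-3}}2,\ \frac12-\frac{\sqrt{-3}}2,\ 2)$, the roots of $(x-1)^3-1$. The inclusion (1.1) is solvable, because the realization in Theorem 1(ii) is normal. By Theorem 1 and Proposition 2, however, (1.2) fails at every solution. The circulant matrix with first row

$$\tfrac14\big(3,\ 2+\sqrt3,\ 1,\ 2-\sqrt3\big)$$

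is positive and normal, and its spectrum is $\sigma^{(1)}$. Thus $z(\sigma)=\kappa(\sigma)=1$.

*Example 2* Let $n=20$. For an irreducible matrix with positive trace, $18$ zeros always suffice for a positive realization. For the roots of $(x-a)(x^{19}-\frac12x-\frac12)$ with small $a>0$, at least $63$ zeros are needed even for an irreducible realization. For every admissible list of this length, $323$ zeros suffice for a positive one.

*Example 3* As a model for the sparse tests in [9, Section 5], let the entries of $A^\star\in\mathbb R_+^{N\times N}$ be nonzero independently with probability $c/N$.

If $c<1$ is fixed, the expected number of vertices on cycles is at most $\sum_{j\ge1}c^j=c/(1-c)$. By Markov's inequality, Corollary 1 applies with probability $1-O(N^{-1/2})$. On that event, the trace and the moduli of the eigenvalues decide whether a solution satisfying (1.2) exists.

At density $1\%$, the trace vanishes with probability $0.99^N$. This is about $0.90$ for $N=10$ and $0.37$ for $N=100$. For those instances no solution satisfies (1.2), so convergence observed on them is not explained by [9, Theorems 3 and 4].

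## 6 Conclusions

Appending zeros to a realizable spectrum produces a solution satisfying the Robinson constraint qualification exactly when the spectrum is admissible. The number of zeros needed is bounded in terms of $n$ alone, and it exceeds the number needed for a positive realization by at most one. In the worst case, the latter is exactly $n-2$ for irreducible matrices with positive trace, and of order $n^2$ for arbitrary admissible spectra.

Two points are left undecided: the choice between $n-2$ and $n-1$ in Theorem 4(i), and the leading constant in the quadratic case, for which we have the bounds $1/4$ and $1$. Our results concern the existence of solutions satisfying (1.2), and do not assert that a given run of the algorithm approaches one.
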